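\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\intC}{\operatorname{int}\cC}

\title{A short proof of the preference-based regret bound\\
for contextual bandits under distribution shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
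Shukla and Kumar bound the preference-based regret of a tree-based elimination
policy for contextual bandits with cone-ordered rewards and covariate shift. We
prove a stronger conclusion in less than a page: with probability $1-\delta$ this
regret is zero. The proof uses one concentration bound, and needs no margin
condition and no restriction on the shift. Three details of the printed policy have
to be corrected or specified, and we show that each of them can otherwise make the
bound false. We also show that no policy attains the stated rate if regret is
charged to the played arm or to an estimated front, and we prove a valid bound for
the played arm.
\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
A dose of a drug is judged on several criteria at once, its effect depends on the
patient, and the mix of patients drifts as a trial goes on. \citet{SK}, abbreviated
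SK below, model this as a contextual bandit with vector rewards whose context
distribution changes at an unknown time. They score a policy by comparing the true
Pareto front with the front of the arms that the policy might play. Their main
result, Theorem~1, bounds the resulting regret for an elimination policy.

\begin{exmp}
Suppose that, for a given patient, dose 1 is the safest, dose 2 is the most
effective, and dose 3 is worse than dose 2 on both counts. A clinic that randomizes
over $\{1,2,3\}$ has the same front as one that randomizes over $\{1,2\}$, because
dose 3 drops out when the front is formed. Neither clinic incurs any regret. A loss
can arise only after dose 1 or dose 2 has been ruled out.
\end{exmp}

This is the idea of our proof. It suffices that optimal arms are never discarded.
How quickly the other arms are discarded plays no role.

\subsection{Contributions}
Our results relate to three lines of work.
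\begin{enumerate}
\item \textbf{Regret for vector rewards:} The only earlier argument for the bound
that we know of is that of SK. It uses a triangle inequality between fronts, a
coupling for arm counts, an oracle depth of the tree, and a peeling argument based
on the margin condition. Our Theorem~\ref{thm:main} needs none of these. Lemmas~2
and~5 of SK already assert that the estimates concentrate and that Pareto arms
survive. We prove these two facts from scratch and observe that they finish the
proof. We do not prove the bound for the pseudocode read verbatim, since it is then
false (Proposition~\ref{prop:needed}). Section~\ref{sec:policy} lists the repairs.

\item \textbf{Elimination policies:} That confidence bounds protect optimal arms is
a standard argument. See \citet{EMM} for ordinary bandits, \citet{PR} for trees of
bins, and \citet{ACOD} for Pareto fronts. Our elimination test compares confidence
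boxes through the cone, as does the discarding step of \citet{KYAT}.

\item \textbf{Distribution shift:} For scalar rewards, \citet{SuK} bound the regret
of the played arm under covariate shift, and the analysis of SK follows theirs. For
that kind of regret the shift does matter, and the rate stated by SK is impossible
(Proposition~\ref{prop:other}). Theorem~\ref{thm:played} gives a substitute, which
extends the margin-free case of Suk and Kpotufe's bound to cones.
\end{enumerate}
Appendix~\ref{app:main} contains the whole proof of the main theorem. The other
appendices concern only the supplementary results.

\section{Formulation}
We recall the model of SK.

\paragraph{Notation.} There are $K\ge2$ arms, $M$ objectives and $T$ rounds. Norms
are sup norms, $\one$ is the all-ones vector, and $\odot$ is the coordinatewise
product. The letter $c$ denotes a positive constant that may change from line to
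line.

\paragraph{Cone order.} At a context $x\in\cX\subset\mR^d$, arm $k$ has mean
$\mu_k(x)\in\mR^M$. Preferences are given by a polyhedral cone $\cC$ that induces a
partial order, so $\cC\cap(-\cC)=\{0\}$ and $0\notin\intC$. Arm $j$ \emph{dominates}
arm $k$ at $x$ if $\mu_j(x)-\mu_k(x)\in\cC\setminus\{0\}$, and does so
\emph{strictly} if the difference lies in $\intC$. This is the sign used in the
examples of SK; for the opposite sign, replace $\cC$ by $-\cC$.

\begin{definition}[Pareto sets; SK, Definitions 3 and 6]
For $S\subseteq[K]$, let $\cP_S(x)$ consist of the vectors $\mu_k(x)$ for which
$k\in S$ and no arm of $S$ dominates $k$ at $x$. Put $\cP^*(x)=\cP_{[K]}(x)$. The
arms that no arm dominates at $x$ are the \emph{Pareto arms} at $x$.
\end{definition}

\paragraph{Contexts and rewards.} The context $X_t$ is drawn independently of the
past, from $P$ if $t\le t_p$ and from $Q$ otherwise. Put $\tau=T-t_p$. The shift is
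measured at scale $r$ by $\rho_r(P,Q)=\int P(\{y:\|y-x\|\le r\})^{-1}\,dQ(x)$
\citep{PMW}. The policy draws an arm $k_t$ from a distribution with support $S_t$
and observes $\mu_{k_t}(X_t)+\eta_t$. The noise is $\sigma$-sub-Gaussian in the usual
sense: given the past, $X_t$ and $k_t$, each coordinate satisfies
$\mE\,e^{\lambda\eta_t^{(m)}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

\subsection{Gaps and regret}
\begin{definition}[Gap and distance; SK, Definitions 7 and 8]
For a vector $v$ and finite sets $\cP,\cP'\subset\mR^M$, let
\begin{align*}
\Delta(v,\cP)&=\inf\bigl\{\|\log\varepsilon\|:\ \varepsilon\in[1,\infty)^M,\
 v'-v\odot\varepsilon\notin\intC\text{ for all }v'\in\cP\bigr\},\\
d_p(\cP,\cP')&=\max\Bigl\{\max_{v\in\cP}\Delta(v,\cP'),\
 \max_{v\in\cP'}\Delta(v,\cP)\Bigr\}.
\end{align*}
\end{definition}
Taking $\varepsilon=\one$ shows that $d_p(\cP,\cP)=0$ for a Pareto set $\cP$. The
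preference-based regret is
\begin{equation}\label{eq:regret}
\cR(T)=\sum_{t=t_p+1}^T d_p\bigl(\cP_{S_t}(X_t),\cP^*(X_t)\bigr).
\end{equation}
Equation (2) of SK takes the expectation of this sum, whereas their theorem is a
high-probability statement. We treat both.

\subsection{Regularity assumptions}
\begin{assumption}[H\"older continuity]\label{as:holder}
There are $\beta\in(0,1]$ and $C_\beta>0$ with
$\|\mu_k(x)-\mu_k(x')\|\le C_\beta\|x-x'\|^\beta$ for all $k,x,x'$.
\end{assumption}
\begin{assumption}[Margin]\label{as:margin}
There are $\alpha,C_\alpha,\epsilon_0>0$ with
$Q\{x:d_p(\cP^*(x),\cP^*(x'))\le\epsilon\}\le C_\alpha\epsilon^\alpha$ for all $x'$
and all $\epsilon\in(0,\epsilon_0]$.
\end{assumption}
SK assume both. Our upper bounds do not use the second, and our counterexamples
satisfy both.

\section{The Policy}\label{sec:policy}
Fix a tree of nested partitions of $\cX$ into bins. The root is $\cX$, and bins of
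depth $h$ have diameter at most $V_h$. For such a bin $B$, let $n_{k,t}(B)$ count the
rounds $s<t$ with $X_s\in B$ and $k_s=k$, and let $\hat\mu_{k,t}(B)$ be the average
reward in those rounds. The confidence radius is that of Lemma~2 of SK:
\begin{equation}\label{eq:radius}
w_{k,t}(B)=c_1V_h^\beta+c_2\sqrt{\ell/n_{k,t}(B)},\qquad \ell=\log(KL/\delta).
\end{equation}
It is infinite if the count is zero. We take $L=MT$, $c_1\ge C_\beta$ and
$c_2\ge\sigma\sqrt{2a}$ for some $a\ge3$. Dropping $t$ and $B$ from the notation, we
say that $j$ \emph{beats} $k$ if
\begin{equation}\label{eq:test}
\hat\mu_j-\hat\mu_k+e\in\intC\qquad\text{whenever }\|e\|\le w_j+w_k .
\end{equation}
For the orthant, this says that $\hat\mu_j-\hat\mu_k$ exceeds $w_j+w_k$ in every
coordinate. The relation has no cycles, so the active sets below are never empty.

\begin{algorithm}[ht]
\caption{Elimination on a tree (Algorithm 1 of SK, with (a)--(c) below)}
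\label{alg}
\begin{algorithmic}[1]
\STATE Start with the root as the only leaf, with active set $\cA(\cX)=[K]$
\FOR{$t=1,\dots,T$}
\STATE Observe $X_t$ and find the leaf $B_t$ containing it; let $h_t$ be its depth
\STATE If $t\ge8K\ell$, choose $J_t\subseteq\cA(B_t)$ and delete from $\cA(B_t)$ all
arms beaten by a member of $J_t$
\STATE Draw $k_t$ uniformly from $S_t=\cA(B_t)$ and record the reward
\STATE If $t\ge8K\ell$ and the splitting rule applies, replace $B_t$ by its
children, which inherit $\cA(B_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Comparison and splitting:} SK take $J_t$ to be the active arms that
are not strictly dominated in the optimistic estimates $\hat\mu_k+\bar w_k\one$,
where $\bar w_k$ is \eqref{eq:radius} with $c_2=1$ and $L=M$. They split a leaf of
depth $h$ once the counts of its active arms exceed $8K\ell V_h^{-2\beta}$.

\medskip\noindent\textbf{Differences from the printed policy:} There are three.
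\begin{enumerate}
\item[(a)] In the warm-up rounds $t<8K\ell$, the arm is drawn uniformly. This is how
SK treat these rounds in the proof of their Lemma~4, and it is the rule of
\citet{SuK}. Line~5 of the printed policy cycles through the arms instead.
\item[(b)] Line~11 of the printed policy keeps $k$ if $|\hat\mu_k-\hat\mu_j|$ is at
most twice the radius, with no quantifier on $j\in J_t$. The purpose SK state is to
remove arms known to be off the front, which is what the signed test
\eqref{eq:test} does.
\item[(c)] SK do not define $L$. We let it contain the horizon, which is an input to
their policy.
\end{enumerate}

\section{Regret Analysis}
Theorem~1 of SK states that $\cR(T)=\mathcal O(\Phi)$ with probability at least
$1-\delta$, where
\[
\Phi=\left(\frac{K\log\frac{KM}{\delta}}{\max\{t_p,\tau\}}\right)^{\frac{\alpha+1}{\beta}}
+\left[K\log\frac{KM}{\delta}\,
\min\left\{\frac{\rho(P,Q)}{t_p},\frac{\rho(Q,Q)}{\tau}\right\}
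\right]^{\frac{\alpha+1}{\alpha}\cdot\frac{\beta+1}{\beta}} .
\]
The scale of $\rho$ is not specified there. The next result covers every scale.

\begin{theorem}[Single Shift]\label{thm:main}
Let Assumption~\ref{as:holder} hold. Run Algorithm~\ref{alg} with any length of
warm-up and any rules for $J_t$ and for splitting, in particular those of SK. With
probability at least $1-\delta T^{3-a}\ge1-\delta$,
\[
\cP_{S_t}(X_t)=\cP^*(X_t)\ \text{ for all }t\le T,\qquad\text{and so}\qquad
\cR(T)=0\le\Phi .
\]
\end{theorem}

\noindent\textbf{Discussion.} The proof, in Appendix~\ref{app:main}, allows each
context to have its own distribution. The conclusion therefore also implies the
bounds in Theorems~2 and~3 of SK, on special source--target families and on multiple
shifts. It reveals a weakness of \eqref{eq:regret} too: uniform play over all $K$
arms has zero regret, so a bound on \eqref{eq:regret} does not show that a policy
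learns. We return to this in Section~\ref{sec:played}.

\begin{remark}[Expected regret]
If the summands of \eqref{eq:regret} are at most $\bar\Delta$, then
$\mE\,\cR(T)\le\bar\Delta\delta T^{4-a}$. Since $\Phi\ge T^{-(\alpha+1)/\beta}$, any
$a\ge4+(\alpha+1)/\beta$ gives $\mE\,\cR(T)\le\bar\Delta\Phi$.
\end{remark}

\begin{remark}[When (a) and (c) can be dropped]\label{rem:drop}
The same proof covers a cyclic warm-up that ends by round $t_p$, because those
rounds are not charged. If $\delta\le1/T$, as in the experiments of SK, it also
covers $L=M$ with $c_2\ge2\sigma\sqrt a$, because then
$\log(KMT/\delta)\le2\log(KM/\delta)$.
\end{remark}

\subsection{Necessity of the repairs}
Our counterexamples, in Appendix~\ref{app:counter}, share one setting. The cone is
the orthant, $\cX=[0,1]$ with the dyadic tree, $P$ is the point mass at $0$, and $Q$
is uniform on $[1/2,1]$. We take $\delta=1/4$ and $t_p\le T/2$. Both assumptions hold
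with $\alpha=\beta=1$ and constants independent of $T$. Since
$\rho_r(Q,Q)\le\max\{1,1/r\}$,
\begin{equation}\label{eq:small}
\Phi=\mathcal O(T^{-2})\qquad\text{at every scale }r\ge T^{-1/2}.
\end{equation}
For large $T$ this includes any fixed scale, and it includes the width of every bin
that the splitting rule of SK can create.

\begin{proposition}\label{prop:needed}
Use the comparison and splitting rules of SK. In each of the following cases, for all
large $T$ there is an instance on which $\cR(T)\ge c/T$ with probability greater than
$\delta$, so that the bound $\mathcal O(\Phi)$ fails:
\begin{enumerate}
\item[(a)] the warm-up is cyclic and $t_p=1$;
\item[(b)] the printed test is read with ``for some $j\in J_t$'', and a cyclic
warm-up ends at round $t_p$;
\item[(c)] $L=M$, with any constants $c_1,c_2$.
\end{enumerate}
If the printed test is read with ``for all $j\in J_t$'', it can delete every arm.
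\end{proposition}

\subsection{Charging the played arm}\label{sec:played}
The appendix of SK works with an estimated front in place of $\cP_{S_t}(X_t)$. One
might also wish to charge the arm actually played. The rate $\Phi$ survives neither
change.

\begin{proposition}\label{prop:other}
In \eqref{eq:regret}, replace $\cP_{S_t}(X_t)$ by the true means of a nonempty set of
arms, or by a front of estimated means, chosen before the reward of round $t$ is
seen. In the setting of \eqref{eq:small}, every policy has an instance on which the
sum is at least $\frac12\log\frac54$ with probability at least $\frac12$. So the
bound $\mathcal O(\Phi)$ fails even for the average per round.
\end{proposition}

A valid bound can be given in terms of the binned dissimilarity
$\bar\rho_g(P,Q)=\sum_BQ(B)/P(B)$, where the sum runs over the bins of depth $g$ with
$Q(B)>0$.

\begin{theorem}[Played Arms]\label{thm:played}
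Let $\cX=[0,1]^d$ with the dyadic tree, so that $V_h=2^{-h}$. Let
Assumption~\ref{as:holder} hold with means in $[b,H]^M$, $b>0$. Suppose that
$u+[-1,1]^M\subseteq\cC$ for some $u\in[0,\infty)^M$. Run Algorithm~\ref{alg} without
warm-up and with $J_t=\cA(B_t)$. Split a bin of depth $h$ after $m_h+1$ visits as a
leaf, where $m_h=\lceil8K\ell V_h^{-2\beta}\rceil$. Then for every depth $g$,
\[
\mE\sum_{t=t_p+1}^T\max_{k\in S_t}\Delta\bigl(\mu_k(X_t),\cP^*(X_t)\bigr)
\le c\,\tau\left(V_g^\beta+
\sqrt{K\ell\min\left\{\frac{\bar\rho_g(P,Q)}{t_p+1},
\frac{\bar\rho_g(Q,Q)}{\tau}\right\}}+\delta\right),
\]
where $c$ depends only on $\beta,c_1,c_2,b,H$ and $u$.
\end{theorem}

\noindent\textbf{Discussion.} The proof is in Appendix~\ref{app:played}. For the
orthant one can take $u=\one$. Since $\bar\rho_g(Q,Q)\le2^{gd}$, the best $g$ gives
$\mathcal O(\tau(K\ell/\tau)^{\beta/(2\beta+d)})$ for any source distribution, when
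$\delta\le1/T$ and $\tau\ge K\ell$. A long source phase improves on this if $P$
covers $Q$ well.

\section{Conclusion}
The preference-based regret vanishes whenever all Pareto arms stay in the support of
the policy. The bound of SK therefore follows from the safety of the elimination
step. The shift becomes relevant when dominated arms in the support are charged, and
then a different rate is needed.

\begin{thebibliography}{9}
\bibitem[Auer et al.(2016)]{ACOD}
Auer, P., Chiang, C.-K., Ortner, R., and Drugan, M. (2016). Pareto front
identification from stochastic bandit feedback. \emph{AISTATS}, PMLR 51:939--947.
\bibitem[Even-Dar et al.(2006)]{EMM}
Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping
conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105.
\bibitem[Gy\"orfi et al.(2002)]{GKKW}
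Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Korkmaz et al.(2024)]{KYAT}
Korkmaz, \.I.~O., Y{\i}ld{\i}r{\i}m, Y.~C., Ararat, \c{C}., and Tekin, C. (2024).
Vector optimization with Gaussian process bandits. arXiv:2412.02484.
\bibitem[Pathak et al.(2022)]{PMW}
Pathak, R., Ma, C., and Wainwright, M. (2022). A new similarity measure for covariate
shift with applications to nonparametric regression. \emph{ICML}.
\bibitem[Perchet and Rigollet(2013)]{PR}
Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates.
\emph{Annals of Statistics}, 41(2):693--721.
\bibitem[Shukla and Kumar(2025)]{SK}
Shukla, A. and Kumar, P.~R. (2025). Vector preference-based contextual bandits under
distributional shifts. arXiv:2508.15966.
\bibitem[Suk and Kpotufe(2021)]{SuK}
Suk, J. and Kpotufe, S. (2021). Self-tuning bandits over unknown covariate-shifts.
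\emph{ALT}. arXiv:2007.08584.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta T^{3-a}$,
\[
\|\hat\mu_{k,t}(B_t)-\mu_k(x)\|\le w_{k,t}(B_t)
\qquad\text{for all }t\le T,\ k\in[K],\ x\in B_t .
\]
\end{lemma}
\begin{proof}
Fix $t$, $k$, a coordinate $m$, a number $n\ge1$ and a bin $B$. Let $I_s$ indicate
that $s$ is one of the first $n$ rounds with $X_s\in B$ and $k_s=k$, and put
$Z=\sum_{s<t}I_s\eta_s^{(m)}$. Each $I_s$ is determined before $\eta_s$ is drawn, so
successive conditioning gives
$\mE\exp(\lambda Z-\frac12\lambda^2\sigma^2\sum_{s<t}I_s)\le1$. As $\sum_sI_s\le n$,
we get $\mE\,e^{\lambda Z}\le e^{\lambda^2\sigma^2n/2}$, and hence
\[
\Pr\bigl(|Z|>c_2\sqrt{n\ell}\bigr)\le2e^{-a\ell}.
\]
Since $X_t$ is independent of the earlier rounds, the same bound holds when $B$ is
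the bin of a given depth $h$ that contains $X_t$. There is at most one split per
round, so $h_t<T$. A union bound over $t,n,h,k,m$ has total probability at most
$2KMT^3e^{-a\ell}\le\delta T^{3-a}$.

Outside this event, the average noise in $\hat\mu_{k,t}(B_t)$ has norm at most
$c_2\sqrt{\ell/n_{k,t}(B_t)}$. By Assumption~\ref{as:holder}, each mean $\mu_k(X_s)$
in the average is within $c_1V_{h_t}^\beta$ of $\mu_k(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conc}. Suppose that $j$ beats $k$ in round $t$,
and let $x\in B_t$. The vector $\mu_j(x)-\mu_k(x)$ is within $w_j+w_k$ of
$\hat\mu_j-\hat\mu_k$, so by \eqref{eq:test} it lies in $\intC$. Thus an arm deleted
from a bin is dominated at every point of that bin, and so at every point of its
descendants. It follows that, at all times,
\begin{equation}\label{eq:safe}
\text{for each leaf $B$ and each $x\in B$, all Pareto arms at $x$ belong to $\cA(B)$.}
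\end{equation}
In particular $S_t$ contains all Pareto arms at $X_t$, and these are undominated in
$S_t$. Every other arm is dominated by a Pareto arm, because domination is a strict
partial order on a finite set, and so it is dominated by a member of $S_t$. Hence
$\cP_{S_t}(X_t)=\cP^*(X_t)$, and every term of \eqref{eq:regret} is zero.
\end{proof}

\section{Proofs of Propositions~\ref{prop:needed} and~\ref{prop:other}}
\label{app:counter}
In each instance below, every coordinate of every mean is affine in $x$, has slope at
least $1$, and takes values in $[1,H]$ for a constant $H$. If $v\in[1,H]^M$ and some
arm has $\mu_k(x)\ge v+z\one$ with $z\in[0,1]$, then so does some Pareto arm at $x$.
Therefore
\begin{equation}\label{eq:lower}
\Delta(v,\cP^*(x))\ge\log(1+z/H)\ge z/(2H).
\end{equation}
For $x>x'$, apply this with $v\in\cP^*(x')$ and $z=x-x'$ to get
$d_p(\cP^*(x),\cP^*(x'))\ge(x-x')/(2H)$. So Assumption~\ref{as:margin} holds with
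$\alpha=1$ and $C_\alpha=8H$. Put $s=\max\{1,c_2\}$.

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
For (a) and (b), take zero noise, $D=2(c_1+s)+1$, and
\[
\mu_1(x)=(3D+x,\ 3s+x),\quad \mu_2(x)=(2D+x,\ s+12sx),\quad \mu_3(x)=(D+x,\ 5s+x).
\]
Here $C_\beta=12s$, which does not depend on $D$. For $x\ge1/2$ we have
$\mu_2(x)\ge\mu_3(x)+\one$, and arm 1 does not dominate arm 3. By \eqref{eq:lower}, a
round $t>t_p$ with $S_t=\{3\}$ or $S_t=\{1,3\}$ costs at least $1/(2H)$.

(a) The cyclic rule $k_t=(t\bmod3)+1$ gives $S_2=\{3\}$.

(b) In round $t=t_p+1$ the leaf is the root, $\hat\mu_k=\mu_k(0)$, and each arm has at
least $\ell$ samples. So all $w_k$ and $\bar w_k$ lie in $[c_1,c_1+s]$, which gives
$J_t=\{1,3\}$. Distinct arms differ in the first coordinate by at least $D$, which is
more than twice any radius. The reading ``for some'' thus gives $S_t=\{1,3\}$, and
the reading ``for all'' leaves no arm.

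(c) Take $M=1$, $K=2$, $t_p=1$, standard Gaussian noise, and at first
$\mu_1(x)=\mu_2(x)=1+x$. With $L=M$ the policy does not depend on $T$, so let it run
forever. We claim that it almost surely deletes an arm.

Until the first deletion, the run agrees with the run in which deletions are
suppressed. In that run the contexts, arms and splits are independent of the noise.
Condition on them. Almost surely, each of the disjoint bins
$[1-2^{-i},1-2^{-i-1})$, $i\ge1$, becomes a leaf and is split. Let
$\theta_h=8K\ell V_h^{-2}$, and let $n$ be the smaller of the two counts in a leaf of
depth $h$. By induction on $h$, a new leaf starts with
$n\le\theta_{h-1}+1\le\theta_h$, and so $1\le n\le\theta_h$ at its last test. There
$V_h\le\sqrt{8K\ell/n}$, so an arm would be deleted if
\[
|\hat\mu_1-\hat\mu_2|>2\bigl(c_1\sqrt{8K}+s\bigr)\sqrt{\ell/n}.
\]
The difference $\hat\mu_1-\hat\mu_2$ is Gaussian with variance at least $1/n$, so this
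has probability at least a positive constant. Disjoint bins use independent noise,
and the claim follows.

For large $T$, then, some arm $k$ is deleted in some bin by time $T$ with probability
at least $0.45$. Now raise $\mu_k$ by $1/T$. The Kullback--Leibler divergence between
the two laws of the first $T$ rounds is at most $1/(2T)$. By Pinsker's inequality,
arm $k$ is still deleted with probability at least $0.45-1/(2\sqrt T)>1/4$. It is now
the only optimal arm, so by \eqref{eq:lower} the round of its deletion costs at least
$1/(2HT)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Take $M=1$, $K=2$ and $\mu_1(x)=1+2x$. Let $\mu_2(x)=1+x$ in one instance and
$\mu_2(x)=1+3x$ in the other, with the same noise. The instances agree at $0$, so they
can be coupled to give the same context $x\ge1/2$ and the same choice in round
$t_p+1$. Any two of $1+x$, $1+2x$, $1+3x$ differ by a factor of at least $5/4$.

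A nonempty set of arms contains the worse arm of one instance, and costs at least
$\log\frac54$ there. An estimated front is a single number, and its $d_p$-distance
from one of the two optimal values is at least $\frac12\log\frac54$. In either case
one of the two coupled runs pays $\frac12\log\frac54$ or more, so one instance does
with probability at least $\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:played}}\label{app:played}
\textbf{Gaps.} Fix $x$, $k$ and $z>0$. Suppose that for no Pareto arm $j$ at $x$ does
the box $\mu_j(x)-\mu_k(x)+[-z,z]^M$ lie in $\intC$. Since $zu+[-z,z]^M\subseteq\cC$
and $\intC+\cC\subseteq\intC$, no such $j$ has $\mu_j(x)-\mu_k(x)-zu\in\intC$. The
choice $\varepsilon^{(m)}=1+zu^{(m)}/\mu_k^{(m)}(x)$ gives
\begin{equation}\label{eq:gap}
\Delta(\mu_k(x),\cP^*(x))\le z\|u\|/b .
\end{equation}
For $z=H$ each box contains $0$, so all gaps are at most $H\|u\|/b$.

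\medskip\noindent\textbf{Surviving arms.} At each visit to a leaf, an active arm is
played with conditional probability at least $1/K$. Condition on the history at the
first visit to a leaf of depth $h$. By Chernoff's bound, the probability that a given
arm stays active for $m_h$ visits and is played fewer than $m_h/(2K)$ times in them is
at most $e^{-m_h/(8K)}\le e^{-\ell}$. At most $T$ leaves are visited, so with
probability at least $1-\delta$ this never happens. Work on this event and that of
Lemma~\ref{lem:conc}. The remaining outcomes contribute at most $c\tau\delta$.

At the last visit to a leaf $B$ of depth $h$ before its split, all active arms have
radius at most $w=(c_1+c_2)V_h^\beta$. Let $k$ survive this visit, and let $x\in B$.
By \eqref{eq:safe} each Pareto arm at $x$ is active, so it does not beat $k$. By
Lemma~\ref{lem:conc}, \eqref{eq:gap} then applies with $z=4w$. Use this for the parent
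of $B_t$, or use $z=H$ if $B_t$ is the root. Every arm of $S_t$ thus has gap at most
$cV_{h_t}^\beta$ at $X_t$.

\medskip\noindent\textbf{Depth of the leaf.} Let $N_t$ count the earlier contexts in
the bin of depth $g$ that contains $X_t$. If $h_t\le g$, those rounds and round $t$
were all visits to $B_t$ or to its ancestors. In that case
$1+N_t\le\sum_{h\le h_t}(m_h+1)\le cK\ell V_{h_t}^{-2\beta}$. So, whatever $h_t$ is,
\[
V_{h_t}^\beta\le V_g^\beta+\sqrt{cK\ell/(1+N_t)} .
\]
We finish with a standard device from nonparametric regression
(\citealp[Lemma~4.1]{GKKW}; see \citealp{PMW} for its use under covariate shift). A
binomial variable $N$ with parameters $n$ and $p>0$ satisfies
\[
\mE\frac1{1+N}=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac1{(n+1)p}.
\]
Let $t=t_p+i$. Given that $X_t$ lies in the bin $B$ of depth $g$, the count $N_t$ is a
sum of two binomial variables, with parameters $(t_p,P(B))$ and $(i-1,Q(B))$. Keeping
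either one and averaging over $B$ gives
\[
\mE\frac1{1+N_t}\le
\min\left\{\frac{\bar\rho_g(P,Q)}{t_p+1},\frac{\bar\rho_g(Q,Q)}{i}\right\}.
\]
Jensen's inequality and $\sum_{i\le\tau}i^{-1/2}\le2\sqrt\tau$ complete the proof.
\qed

\end{document}
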